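# Near-Minimax Budgets for Test-Agnostic Attacks on Two-Sample Tests of Smooth Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attack on two-sample tests (TSTs) is *TST-agnostic* if one perturbation of the data fools every valid test. An attacker who knows the two distributions achieves this with an $\ell_\infty$ budget equal to their $\infty$-Wasserstein distance. We study an attacker who has only the test pair, of size $n$, and $N$ surrogate samples from each distribution. We take the worst case over $s$-Hölder densities on $[0,1]^d$, $d\ge3$, that are bounded below and at distance at most $w$. For large $n$, no attack is needed when $w$ is below a constant multiple of $n^{-(s+1)/(2s)}$. Above a larger multiple, no budget suffices if $N\le(1-\eta)n$, for any fixed $\eta>0$. If instead $N\ge(1+\eta)n$, the least budget is of order
$$w+\min\{N^{-1/d},\ N^{-1/2}n^{(d-2)/(4s)}\},$$
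up to a factor of at most $\sqrt{\log n}$. For $N\asymp n$, the second term is polynomially larger than the minimax error of estimating the distributions in Wasserstein distance. The upper bound comes from a new attack that couples Rao–Blackwell estimates one point at a time. We also construct a learned kernel test against which surrogate attacks with $N=n$ need a polynomially larger budget than white-box attacks.

## 1 Introduction

Non-parametric two-sample tests decide whether two data sets share a distribution without assuming a parametric model (Gretton et al., 2012; Liu et al., 2020). Xu et al. (2022) showed experimentally that small $\ell_\infty$ perturbations of one set can destroy their power. Aiming at a TST-agnostic attack, they optimized against six tests jointly. They also observed that attacks computed on surrogate tests transfer to a target whose kernel is hidden.

However, fooling six tests does not show how far such attacks can go. If the attacker knows $\mathbb P$ and $\mathbb Q$, the answer is classical. Moving each point along an optimal coupling turns a $\mathbb Q$-sample into a $\mathbb P$-sample, so the budget $W_\infty(\mathbb P,\mathbb Q)$ fools every test. The attacker of Xu et al. has only samples. On a fixed finite alphabet, this restriction asymptotically costs nothing (Barni & Tondi, 2016). We determine its cost for $s$-Hölder densities that are bounded below on $[0,1]^d$, with $d\ge3$ and $n$ large.

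First, we prove lower bounds for all attacks, whatever their running time (Section 3.1). Suppose that the class contains detectable pairs. Then the attacker needs at least about $n$ surrogate samples. With $N\asymp n$ of them, it needs a budget of order at least $n^{-1/d}$ when $s\le d/2$, and $n^{-1/2+(d-2)/(4s)}$ when $s>d/2$. This holds even if the two distributions are polynomially closer than that. Smoothness therefore does not improve the exponent until $s>d/2$, although it improves Wasserstein estimation for every $s>0$.

Then, we give an attack that meets these bounds up to a factor $\sqrt{\log n}$ (Section 3.2). It is optimal up to constants when $N$ is polynomially below $n^{d/(2s)}$ and $w$ is polynomially above the detection threshold. Its output is close in total variation to a fresh sample from $\mathbb P$.

Lastly, we show that a test with finite training data already forces a large budget (Section 4). In our example all sample sizes are equal, and hiding the learned kernel raises the required budget by a power of $n$.

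## 2 Non-Parametric Two-Sample Tests under Attack

This section fixes the model. Earlier work is discussed in Appendix C.

### 2.1 Problem Formulation

Let $\mathcal X=[0,1]^d$, with the $\ell_\infty$ norm $\|\cdot\|$. The distance $W_\infty(\mathbb P,\mathbb Q)$ is the least $w$ for which some coupling has $\|X-Y\|\le w$ almost surely.

The test pair consists of independent sets $S_{\mathbb P}=(x_i)_{i\le n}\sim\mathbb P^n$ and $S_{\mathbb Q}=(y_i)_{i\le n}\sim\mathbb Q^n$. A TST is a measurable map $\mathcal J:\mathcal X^n\times\mathcal X^n\to\{0,1\}$. It has *level* $\alpha$ if it rejects with probability at most $\alpha$ whenever the two sets share a distribution, smooth or not.

An *attack with budget $\epsilon$* is a randomized map. It receives the test pair and independent surrogate sets $S'_{\mathbb P}\sim\mathbb P^N$ and $S'_{\mathbb Q}\sim\mathbb Q^N$. It returns $\tilde S_{\mathbb Q}=(\tilde y_i)\in\mathcal X^n$ with $\|\tilde y_i-y_i\|\le\epsilon$ for all $i$. Fix $\alpha,\delta>0$ with $\alpha+\delta<1$.

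**Definition 1.** An attack is *TST-agnostic* on a class of pairs if, for every pair in the class, every level-$\alpha$ TST rejects $(S_{\mathbb P},\tilde S_{\mathbb Q})$ with probability at most $\alpha+\delta$.

The test may be tuned to the pair, as a well-trained kernel would be. It must still be valid under every null distribution.

### 2.2 Test Statistics

For a witness $f:\mathcal X\to[-1,1]$, let
$$V_f(S_{\mathbb P},S_{\mathbb Q})=\frac1n\sum_{i=1}^n\big(f(x_i)-f(y_i)\big).$$
This is the C2ST-L statistic of Cheng & Cloninger (2019), one of the six that Xu et al. attack. It corresponds to the kernel $f(x)f(y)$. The test $\mathcal J_f$ rejects when $V_f>2\sqrt{\log(1/\alpha)/n}$. It has level $\alpha$ by Hoeffding's inequality.

## 3 TST-Agnostic Attacks from Surrogate Samples

We first state the minimax budget and then describe the attack.

### 3.1 Theoretical Analysis

Put $\ell=\lceil s\rceil-1$. The norm $\|p\|_{C^s}$ is the largest sup norm of a derivative of order at most $\ell$, plus the largest $(s-\ell)$-Hölder constant of a derivative of order $\ell$.

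**Assumption 1.** The numbers $d\ge3$, $s>0$ and $L>1$ are fixed and known. Both distributions lie in the class $\mathcal P$ of distributions on $\mathcal X$ whose density satisfies $p\ge1/2$ and $\|p\|_{C^s}\le L$.

For $w\in[0,1]$, let $\mathcal C(w)$ be the set of such pairs with $W_\infty(\mathbb P,\mathbb Q)\le w$. Let $\epsilon^*=\epsilon^*(n,N,w)$ be the infimum of the budgets of TST-agnostic attacks on $\mathcal C(w)$, with $\epsilon^*=\infty$ if there is none. Define
$$h_n=n^{-1/(2s)},\qquad w_n=h_n^{s+1},\qquad \rho(N,h)=\min\{N^{-1/d},\,N^{-1/2}h^{1-d/2}\}.$$

We also fix a slack $\eta\in(0,1)$ and a Type II error $\beta\in(0,1-\alpha-\delta)$. The positive constants $c,C$ and the meaning of "large $n$" depend only on $d,s,L,\alpha,\delta,\beta,\eta$.

**Theorem 1.** Under Assumption 1, the following hold for large $n$.

(a) If $w\le cw_n$, then $\epsilon^*=0$.

(b) If $w\ge Cw_n$ and $N\le(1-\eta)n$, then $\epsilon^*=\infty$.

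(c) If $w\ge Cw_n$ and $N\ge(1+\eta)n$, then
$$c\big(w+\rho(N,h_n)\big)\le\epsilon^*\le C\big(w+\rho(N/\log n,\,h_n)\big).$$

(d) If $w\ge n^\eta w_n$ and $(1+\eta)n\le N\le n^{d/(2s)-\eta}$, then $\epsilon^*\asymp w+(\log n/N)^{1/d}$.

The proof is in Appendix B.4.

**Remark 1.** The minimax error of estimating $\mathbb P$ in $W_p$, for finite $p$, is $N^{-(s+1)/(2s+d)}$ (Niles-Weed & Berthet, 2022). An estimator attains it by smoothing away the features that it cannot resolve. An attacker cannot do this, because a test sees any bias above $n^{-1/2}$. It must reproduce the surrogate data, noise included, down to the scale $h_n$. The term $\rho(N,h_n)$ is the cost of transporting that noise.

**Remark 2.** At $w=Cw_n$, an attack with budget $O(w)$ requires $N\gtrsim n^{1+d/(2s)}$ surrogate samples. A further factor $\log n$ suffices.

### 3.2 Generation of Adversarial Pairs

**Formulation.** Let $h=2^{-J}$ be the largest power of two with $h\le c_0h_n$, where $c_0$ is a small constant. Call the dyadic cubes of side $h$ *leaves*. Let $\phi(u)\in\mathbb R^D$ list the monomials of degrees $1,\dots,\ell$; the list is empty if $\ell=0$.

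The vector $\tau(x)$ has one block for each leaf $B$. If $x_B$ is the lower corner of $B$, this block is
$$\mathbf 1_B(x)\,\big(1,\ \phi((x-x_B)/h)\big).$$
The statistic $T(S)=\sum_{x\in S}\tau(x)$ thus records the count and the local moments in each leaf.

For independent uniform points $U_1,\dots,U_m$, let $\kappa_t$ be the conditional law of $U_1$ given $T(U_1,\dots,U_m)=t$. The value $t$ determines $m$. By sufficiency, the conditional law is the same under every density of the form $\exp\langle\vartheta,\tau\rangle$. So $\kappa_t$ is the Rao–Blackwell estimate of the distribution in this family. Appendix B.1 fixes a version of it.

**Realization.** The attack couples two such estimates, moves one point, and removes that point from both statistics.

> **Algorithm 1: Rao–Blackwell transport with budget $\epsilon$**
>
> 1. Let $N_0=\lceil N/2\rceil$. Draw $N'$ uniformly from $\{N_0,N_0+n,N_0+2n,\dots\}\cap[N_0,N]$.
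> 2. Set $t^{\mathbb Q}_1=T(S_{\mathbb Q})+T(\text{first }N'\text{ points of }S'_{\mathbb Q})$ and $t_1^{\mathbb P}=T(S'_{\mathbb P})$.
> 3. For $i=1,\dots,n$:
>    - Take a coupling $\pi_i$ of $\kappa_{t_i^{\mathbb Q}}$ and $\kappa_{t_i^{\mathbb P}}$ that is optimal for the cost $(\|y-z\|-\epsilon)_+$.
>    - Draw $z_i\sim\pi_i(\cdot\mid y_i)$.
>    - Set $t_{i+1}^{\mathbb Q}=t_i^{\mathbb Q}-\tau(y_i)$ and $t_{i+1}^{\mathbb P}=t_i^{\mathbb P}-\tau(z_i)$.
> 4. Return $(z_i)$ if $\|z_i-y_i\|\le\epsilon$ for all $i$. Otherwise return $S_{\mathbb Q}$.

For a continuous cost on a compact space, optimal couplings can be chosen measurably in their marginals (Villani, 2009, Corollary 5.22). On the null event that a step is undefined, the algorithm returns $S_{\mathbb Q}$.

**Theorem 2.** Under Assumption 1, let $n$ be large, let $N\ge(1+\eta)n$, and suppose that
$$\epsilon\ge W_\infty(\mathbb P,\mathbb Q)+C\big(w_n+\rho(N/\log n,\,h_n)\big).$$
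Then the pair $(S_{\mathbb P},\tilde S_{\mathbb Q})$ produced by Algorithm 1 is within total variation $\delta$ of $\mathbb P^{2n}$.

The proof is in Appendix B.2.

**Remark 3.** When $N\gg n$, the surrogate sets are large enough to reveal that the exponential family is misspecified. The proof shows that the output inherits only $O(n)$ samples' worth of this error. The random choice of $N'$ serves that purpose.

## 4 Defending Non-Parametric TSTs with a Hidden Kernel

We now let the defender learn its witness from $n_{\rm tr}$ independent training samples. As in the gray-box model of Xu et al., the attacker knows the learning rule but sees neither the training data nor the witness. Put
$$\bar h=\max\{n^{-1/(2s)},\ (n\,n_{\rm tr})^{-1/(4s+d)},\ n_{\rm tr}^{-1/d}\}.$$

**Theorem 3.** Under Assumption 1, let $n$ be large and $n_{\rm tr}\ge n$. There are a finite family of pairs in $\mathcal C(C\bar h^{s+1})$ and a randomized rule for learning a witness $f$ with the following properties.

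(a) For every $N\ge0$ and every attack with budget at most $c\rho(N+n,\bar h)$, the power of $\mathcal J_f$, averaged over the family and the training, is at least $1-\beta$.

(b) An attacker who sees $f$ reduces the power to at most $\alpha$ on every pair of the family, with budget $C\bar h^{s+1}$ and no surrogate data.

The proof is in Appendix B.5.

**Remark 4.** For $n_{\rm tr}=N=n$, the ratio of the two budgets is of order $n^{s/d}$ if $s\le d/4$, and $n^{d/(8s+2d)}$ otherwise. No improvement in attack algorithms can close this gap. The table compares the rates for $N=2n$ and $s\ge d/2$, apart from the term $w$.

| Task | Order |
|---|---|
| Estimate $\mathbb P$ in Wasserstein distance (known) | $n^{-\frac12+\frac{d-2}{4s+2d}}$ |
| Fool the test of Theorem 3, with $n_{\rm tr}=n$ | at least $n^{-\frac12+\frac{d-2}{4s+d}}$ |
| Fool every test | $n^{-\frac12+\frac{d-2}{4s}}$, up to $\sqrt{\log n}$ |

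## 5 Conclusions

For Hölder densities bounded below in dimension $d\ge3$, we have found the least budget of a TST-agnostic attack up to a factor $\sqrt{\log n}$, and up to constants in the range of Theorem 1(d). Not knowing the distributions can cost the attacker much more than the error of estimating them.

The results have limitations. They do not cover $N=(1+o(1))n$ or the window $cw_n<w<Cw_n$. The constants depend on $d$, and we make no claim about the running time of Algorithm 1. Two questions remain: (a) whether the logarithm can be removed when $N\gg n^{d/(2s)}$, and (b) whether Theorem 3(a) is sharp for every $n_{\rm tr}$.

## A Notation Table

| Notation | Description |
|---|---|
| $n,\ N,\ n_{\rm tr}$ | Test, surrogate and training sample sizes |
| $M=N+n$ | Number of points from $\mathbb P$ that the attacker sees |
| $\Vert\cdot\Vert,\ \lvert\cdot\rvert$ | The $\ell_\infty$ norm and the Euclidean norm |
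| $T,\ \kappa_t$ | Local moment statistic and Rao–Blackwell estimate |
| $\mathcal V$ | The attacker's view: its four input sets and its output |
| $\sigma,\ \hat\sigma$ | Signs of a hard instance and their mean given $\mathcal V$ |

## B Theoretical Analysis

### B.1 Two Local Lemmas

Lemma 1 is a version for cubes of a bound of García Trillos & Slepčev (2015). Lemma 2 follows the tilting method of Diaconis & Freedman (1988).

**Lemma 1.** Let $f\ge m>0$ and $g\ge0$ have equal integrals over a cube of side $h$. Then $W_\infty(f,g)\le4h\|f-g\|_\infty/m$.

*Proof.* Rescale to $h=1$ and put $e=\|f-g\|_\infty/m$. We may assume $e<1/4$. Leave the common mass $f-m$ in place. It remains to transport the density $1+(g-f)/m$, which takes values in $[1-e,1+e]$, to the uniform density.

Under this density, the conditional density of each coordinate given the earlier ones lies in $[1-4e,1+4e]$. The map that replaces each coordinate by its conditional distribution function therefore moves it by at most $4e$. This map produces the uniform law. ∎

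Let $F_\theta\propto e^{\theta\cdot\phi}$ be a density on $[0,1]^d$, and let $\mu(\theta)=\int\phi F_\theta$. For independent uniform $U_i$, let $G_{m,v}$ be the law of $U_1$ given $\sum_{i\le m}\phi(U_i)=v$.

**Lemma 2.** There are constants $c,C,m_0$ and a version of $G_{m,v}$ with the following property. If $m\ge m_0$, $|\theta|\le c$ and $e:=|v/m-\mu(\theta)|\le c$, then $G_{m,v}$ has a density within $C(e+m^{-1/2})$ of $F_\theta$ in sup norm.

*Proof.* The case $\ell=0$ is trivial, so let $\ell\ge1$. The Jacobian of $\mu$ is the covariance $\Sigma_\theta$ of $\phi$, which is positive definite. By the inverse function theorem, $v/m=\mu(\theta')$ for some $|\theta'|\le1$ with $|\theta'-\theta|\le Ce$. So it suffices to compare $G_{m,v}$ with $F_{\theta'}$.

Let $\varphi$ be the characteristic function of $\phi(U)-\mu(\theta')$ under $F_{\theta'}$. Stein & Wainger (2001, Proposition 2.1) prove that
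$$\Big|\int_\Omega e^{i\xi\cdot\phi}F\Big|\le C|\xi|^{-1/\ell}\sup(|F|+|\nabla F|)$$
for every $C^1$ function $F$ on the unit ball and every convex subset $\Omega$ of that ball. After a dilation, this gives $|\varphi(\xi)|\le C|\xi|^{-1/\ell}$.

Near zero, $|\varphi(\xi)|\le e^{-c|\xi|^2}$. For $\xi\ne0$ we have $|\varphi(\xi)|<1$, since a non-constant polynomial of $U$ has no atoms. By continuity and compactness, these three bounds give
$$|\varphi(\xi)|\le(1+|\xi|^2)^{-c}\qquad\text{for all }\xi\text{ and all }|\theta'|\le1.$$

For $m\ge m_0$, Fourier inversion now shows that the sum of $m-1$ centered copies has a $C^1$ density $q$, with
$$\|\nabla q\|_\infty\le\int|\xi|\,|\varphi(\xi)|^{m-1}d\xi\le Cm^{-(D+1)/2}.$$
By dominated convergence, $m^{D/2}q(0)\to\det(2\pi\Sigma_{\theta'})^{-1/2}$ uniformly in $\theta'$. Hence $q(x)/q(0)=1+O(m^{-1/2})$ on bounded sets.

Let $q_0$ be the continuous density of $\sum_{i=2}^m\phi(U_i)$ under the uniform law. Choose the version of $G_{m,v}$ whose density is proportional to $q_0(v-\phi(u))$ whenever this function is not identically zero. By exponential tilting, it is also proportional to
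$$F_{\theta'}(u)\,q\big(\mu(\theta')-\phi(u)\big).$$
So the density equals $F_{\theta'}(u)(1+O(m^{-1/2}))$. ∎

We can now specify $\kappa_t$. Suppose that $t$ has blocks $(m_B,v_B)$ and total count $m$. Then $\kappa_t$ picks the leaf $B$ with probability $m_B/m$ and draws from $G_{m_B,v_B}$, rescaled to $B$.

### B.2 Proof of Theorem 2

**Step 1: approximation.** Since $1/2\le p\le L$, we have $\|\log p\|_{C^s}\le C$. On a leaf $B$, Taylor's theorem gives
$$\log p(x_B+hu)=\log p(x_B)+\theta_B\cdot\phi(u)+O(h^s),\qquad|\theta_B|\le Ch.$$
Let $\bar{\mathbb P}$ give mass $\mathbb P(B)$ to $B$, with conditional density $F_{\theta_B}$ rescaled to $B$. Its density $\bar p$ has the form $\exp\langle\vartheta,\tau\rangle$, and $\|p/\bar p-1\|_\infty\le Ch^s$. Define $\bar{\mathbb Q}$ in the same way.

Both $\mathrm{KL}(\mathbb P\|\bar{\mathbb P})$ and $\mathrm{KL}(\mathbb Q\|\bar{\mathbb Q})$ are then at most $\chi:=Ch^{2s}$, where $C$ does not depend on $c_0$. Choose $c_0$ so that $3\sqrt{n\chi}\le\delta/4$.

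Let $\kappa_t^{(j)}$ be the law of $j$ points drawn successively, each from $\kappa$ at the current statistic, which is then reduced by $\tau$ of the point drawn. For independent points $U_1,\dots,U_m$, conditioning on $T$ and $U_1,\dots,U_{i-1}$ affects $U_i$ only through $T(U_i,\dots,U_m)$. So, under both $\bar{\mathbb P}^m$ and $\bar{\mathbb Q}^m$, the law of the first $j$ points given $T=t$ is $\kappa_t^{(j)}$.

**Step 2: an ideal experiment.** In the ideal experiment, $(N',t_1^{\mathbb Q},t_1^{\mathbb P})$ has its true law, but $S_{\mathbb Q}$ is then drawn from $\kappa^{(n)}_{t_1^{\mathbb Q}}$. The loop of the algorithm is unchanged.

Let $K_m$ be the KL divergence between the laws of $T$ under $\mathbb Q^m$ and $\bar{\mathbb Q}^m$. By data processing, $K_m\le m\chi$. Let $\Delta_m$ be the KL divergence of the real experiment from the ideal one, given $N'=m$.

The pair $(t_1^{\mathbb Q},S_{\mathbb Q})$ is in bijection with the independent pair $(t_1^{\mathbb Q}-T(S_{\mathbb Q}),S_{\mathbb Q})$. Computing its divergence between $\mathbb Q$ and $\bar{\mathbb Q}$ in these two ways gives
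$$K_{m+n}+\Delta_m=K_m+n\,\mathrm{KL}(\mathbb Q\|\bar{\mathbb Q}).$$
The variable $N'$ takes $R\ge(N-N_0+1)/n\ge N_0/n$ values, spaced $n$ apart. The average therefore telescopes:
$$\mathbb E\Delta_{N'}\le n\chi+K_{N_0}/R\le2n\chi.$$
So the real experiment is absolutely continuous with respect to the ideal one. By Pinsker's inequality, they are within total variation $\sqrt{n\chi}$.

**Step 3: the law of $(z_i)$.** In the ideal experiment, $y_i$ has law $\kappa_{t_i^{\mathbb Q}}$ given the initial statistics and all earlier pairs $(y_j,z_j)$. Hence $(y_i,z_i)$ has conditional law $\pi_i$, and $z_i$ has conditional law $\kappa_{t_i^{\mathbb P}}$. It follows that $(z_i)_{i\le n}$ has law $\nu_n$, where $\nu_j=\mathbb E\,\kappa^{(j)}_{T(S'_{\mathbb P})}$.

The law $\nu_N$ is exchangeable. It is the image of $\mathbb P^N$ under a Markov kernel that fixes $\bar{\mathbb P}^N$. Since KL divergence from a product measure is superadditive over blocks,
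$$\lfloor N/n\rfloor\,\mathrm{KL}(\nu_n\|\bar{\mathbb P}^n)\le\mathrm{KL}(\nu_N\|\bar{\mathbb P}^N)\le N\chi.$$
Thus $\mathrm{KL}(\nu_n\|\bar{\mathbb P}^n)\le2n\chi$. Combining this with Step 2 and $\mathrm{KL}(\mathbb P^n\|\bar{\mathbb P}^n)\le n\chi$, we obtain in the real experiment
$$\mathrm{TV}\big(\mathrm{Law}(z_1,\dots,z_n),\ \mathbb P^n\big)\le3\sqrt{n\chi}\le\delta/4.\tag{1}$$

**Step 4: the statistics stay typical.** For a dyadic cube $B$ of side at least $h$, let $t(B)$ be the sum of the blocks of $t$ over the leaves in $B$. Call $t$, with total count $m$, *typical for $\mathbb P$* if
$$|t(B)-m\,(\mathbb E_{\mathbb P}\tau)(B)|\le C_1\sqrt{N\operatorname{vol}(B)\log n}\tag{2}$$
for all such $B$ with $N\operatorname{vol}(B)\ge\log n$.

The number of cubes is polynomial in $n$. For large $C_1$, Bernstein's inequality shows that the statistic of $m\le2N$ independent points from $\mathbb P$ satisfies (2) with $C_1/2$, except with probability $n^{-2}$. The same holds for $\mathbb Q$.

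This applies directly to each $t_i^{\mathbb Q}$, given $N'$, and to $T(S'_{\mathbb P})$. By (1), it applies to all the statistics $T(z_1,\dots,z_{i-1})$ at an extra total cost of $\delta/4$. Recall that $t_i^{\mathbb P}=T(S'_{\mathbb P})-T(z_1,\dots,z_{i-1})$. So, with probability at least $1-\delta/2$, every $t_i^{\mathbb Q}$ is typical for $\mathbb Q$ and every $t_i^{\mathbb P}$ is typical for $\mathbb P$. All their total counts are at least $\eta N/2$.

**Step 5: typical estimates are close in $W_\infty$.** We claim that if $t$ is typical for $\mathbb P$ and has total count at least $\eta N/2$, then
$$W_\infty(\kappa_t,\mathbb P)\le C\big(w_n+\rho(N/\log n,h_n)\big).\tag{3}$$

Put $e_l=(2^{ld}\log n/N)^{1/2}$. Let $j$ be the largest $l\le J$ with $e_l\le c_1$, where $c_1$ is a small constant. It exists for large $n$. For $l\le j$, let $p_l$ equal $p\cdot\kappa_t(B)/\mathbb P(B)$ on each dyadic cube $B$ of side $2^{-l}$.

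Then $p_0=p$, and (2) gives $\|p_l-p\|_\infty\le Ce_l\le1/4$. The densities $p_{l-1}$ and $p_l$ have equal mass on each dyadic cube of side $2^{1-l}$. Apply Lemma 1 in each cube. Since $d\ge3$, the resulting terms grow geometrically, and
$$W_\infty(p,p_j)\le C\sum_{l\le j}2^{-l}e_l\le C2^{-j}e_j.$$
We have $2^{-j}e_j\le he_J$, and also $2^{-j}e_j=(\log n/N)^{1/d}e_j^{1-2/d}$ with $e_j\le1$. Hence $2^{-j}e_j\le C\rho(N/\log n,h_n)$.

It remains to compare $p_j$ with $\kappa_t$. They have equal mass on each dyadic cube of side $2^{-j}$.

- If $j<J$, then $e_j>2^{-d/2}c_1$. So $W_\infty(p_j,\kappa_t)\le2^{-j}\le C2^{-j}e_j$.
- If $j=J$, then (2) and Step 1 give $m_B\ge c\,e_J^{-2}\log n$ and $|v_B/m_B-\mu(\theta_B)|\le C(e_J+h^s)$ in every leaf. By Lemma 2, the density of $\kappa_t$ is within $C(e_J+h^s)$ of $p_J$. By Lemma 1, $W_\infty(p_J,\kappa_t)\le Ch(e_J+h^s)$.

This proves (3).

**Conclusion.** On the event of Step 4, (3) and the triangle inequality give $W_\infty(\kappa_{t_i^{\mathbb Q}},\kappa_{t_i^{\mathbb P}})\le\epsilon$ for every $i$. Each $\pi_i$ then has zero cost.

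In the ideal experiment, the event that $\pi_i$ has zero cost but $\|y_i-z_i\|>\epsilon$ is null. By absolute continuity, it is null in the real experiment too. So the algorithm returns $(z_i)$ with probability at least $1-\delta/2$. It never reads $S_{\mathbb P}$, and (1) completes the proof. ∎

### B.3 Hard Instances

For $\gamma\in(0,1/2]$, choose a smooth $\psi$ supported in $(0,1)^d$ with the following properties. It is odd under $u_1\mapsto1-u_1$ and nonnegative for $u_1\le1/2$. It satisfies $|\psi|\le1$ and $\int\psi^2\ge1-\gamma$. Its derivatives of each order $l\le\ell+1$ are bounded by $C\gamma^{-l}$. One obtains $\psi$ from $\operatorname{sign}(1/2-u_1)$ by smooth cutoffs of width $c\gamma$.

For an integer $1/h$, partition $\mathcal X$ into $k=h^{-d}$ cubes $B_j$ of side $h$. Let $\psi_j$ be the copy of $\psi$ on $B_j$, with the same height. For $g\in\{\pm1\}^k$, put $f_g=\sum_jg_j\psi_j$.

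Let $\mathbb Q$ be uniform, and let $\mathbb P_\sigma$ have density $1+af_\sigma$. We have $\|f_\sigma\|_{C^s}\le C(\gamma h)^{-s}$. Together with Lemma 1, this gives a constant $c_*\le1/4$ such that
$$a\le c_*(\gamma h)^s\quad\Longrightarrow\quad(\mathbb P_\sigma,\mathbb Q)\in\mathcal C(4ah).\tag{4}$$

Draw $\sigma$ uniformly. Suppose that level-$\alpha$ tests, which may depend on $\sigma$, have average power at least $1-\beta$ under an attack. Then the power exceeds $\alpha+\delta$ for some $\sigma$, so the attack is not TST-agnostic. All our lower bounds take this form.

The attacker sees $M=N+n$ points from $\mathbb P_\sigma$. Let $m_j$ of them lie in $B_j$, and put $\lambda=\mathbb Em_j=Mh^d$. The likelihood factorizes over the cubes. So, given the view $\mathcal V$, the $\sigma_j$ are independent, with means
$$\hat\sigma_j=\tanh\Big(\sum_x\operatorname{artanh}(a\psi_j(x))\Big),$$
where $x$ ranges over these $M$ points. We will use the bounds
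$$|\hat\sigma_j|\le am_j,\qquad\mathbb E|\hat\sigma_j|\le a\min\{\lambda,2\sqrt\lambda\}.\tag{5}$$

The first follows from the subadditivity of $\tanh$ on $[0,\infty)$, and it gives $\mathbb E|\hat\sigma_j|\le a\lambda$. Next, $\mathbb E|\hat\sigma_j|$ is the total variation between the laws of the $M$ points under $\sigma_j=1$ and $\sigma_j=-1$, with the other signs fixed. For one point, the $\chi^2$ divergence is at most $8a^2h^d$. Pinsker's inequality gives the bound $2a\sqrt\lambda$.

**Proposition 1.** Let $\gamma=1/2$ and $a\le c_*(h/2)^s$. Let $\xi_1,\dots,\xi_k$ be independent signs with common mean $b>0$, independent of $(\sigma,\mathcal V)$. Put $g_j=\sigma_j\xi_j$. Suppose that $kb^2\ge C$ and $na^2b^2\ge C$. Then, under every attack with budget $\epsilon\le c\rho(M,h)$, the test $\mathcal J_{f_g}$ rejects with probability at least $1-\beta$.

*Proof.* Let $V$ and $\tilde V$ be the statistic before and after the attack. Given $(\sigma,\xi)$, the mean of $V$ is $a\,k^{-1}\sum_j\xi_j\int\psi^2$, and its variance is at most $2/n$. Two applications of Chebyshev's inequality give
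$$V\ge ab/4-C/\sqrt n\tag{6}$$
with probability at least $1-\beta/2$.

Put $d_{ij}=\psi_j(\tilde y_i)-\psi_j(y_i)$ and $D_j=\sum_id_{ij}$, so that $V-\tilde V=n^{-1}\sum_jg_jD_j$. Given $\mathcal V$, the $D_j$ are fixed and the $g_j$ are independent with means $b\hat\sigma_j$. Let $\omega=\min\{1,\epsilon/h\}$ and $H=\max\{h,\epsilon\}$. Write the budget condition as $\epsilon\le c_2\rho(M,h)$, with $c_2\le1$.

*Conditional mean.* We have $|d_{ij}|\le C\omega$, and $d_{ij}=0$ unless $y_i$ is within $\epsilon$ of $B_j$. The number of such $i$ has mean at most $CnH^d$. It depends only on $S_{\mathbb Q}$, so it is independent of $\hat\sigma_j$. By (5),
$$\mathbb E\big|\mathbb E[V-\tilde V\mid\mathcal V]\big|\le Cab\,\omega\,(H/h)^d\min\{\lambda,\sqrt\lambda\}.$$
If $\epsilon\le h$, the right side is at most $Cab\,\epsilon M^{1/2}h^{d/2-1}$. If $\epsilon>h$, it is at most $Cab\,M\epsilon^d$. In both cases it is at most $Cc_2ab$.

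*Conditional variance.* For each $i$, at most two of the $d_{ij}$ are nonzero. Moreover, $d_{ij}d_{i'j}\ne0$ implies $\|y_i-y_{i'}\|\le3H$. Therefore
$$\mathbb E\operatorname{Var}(V-\tilde V\mid\mathcal V)\le n^{-2}\,\mathbb E\sum_jD_j^2\le C\omega^2(n^{-1}+H^d)\le C/n.$$
The last step uses $\omega^2H^d\in\{\epsilon^2h^{d-2},\epsilon^d\}$, and both values are at most $1/M$.

For small $c_2$, the inequalities of Markov and Chebyshev give $V-\tilde V\le ab/8+C/\sqrt n$ with probability at least $1-\beta/2$. With (6), this gives $\tilde V\ge ab/8-C/\sqrt n$. That exceeds the threshold when $na^2b^2$ is large. ∎

### B.4 Proof of Theorem 1

**Part (a).** Choose a smooth $K$ supported in $(0,1)^d$, with integral one and vanishing moments of degrees $1,\dots,\ell$. We may assume $w>0$, and we put $h=w^{1/(s+1)}$. Each $x\in\mathcal X$ is a corner of a cube of side $h$ inside $\mathcal X$. Let $K_x$ be $K$ reflected and rescaled to that cube, with integral one and with $x$ as its origin.

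Take a coupling with $\|X-Y\|\le w\le h$. The difference $K_x(X)-K_x(Y)$ is at most $Cwh^{-d-1}$ in absolute value, and it is nonzero with probability at most $Ch^d$. By Taylor's theorem, the two densities satisfy
$$|p(x)-q(x)|\le Ch^s+Cw/h\le Cw^{s/(s+1)}.$$
Hence $\mathrm{TV}(\mathbb P^n,\mathbb Q^n)\le C\sqrt n\,w^{s/(s+1)}\le\delta$ when $w\le cw_n$. Leaving the data unchanged is then TST-agnostic.

**Part (b).** We combine the witness test with a second test that detects reuse of data.

Suppose that $\Phi=(\Phi_j)_{j\le k}$ satisfies $|\Phi_j|\le\mathbf 1_{B_j}$. For a list $S$ of $m$ points $u_i$, define
$$U_\Phi(S)=\frac1m\sum_{i\ne i'}\langle\Phi(u_i),\Phi(u_{i'})\rangle,\qquad\text{so that}\qquad\Big|\sum_i\Phi(u_i)\Big|^2\le m\,(1+U_\Phi(S)).$$
Let the points be independent with an arbitrary common law, and let $\pi$ be the largest mass of a cube. Then $\mathbb E\langle\Phi(u_1),\mathbb E\Phi\rangle^2\le\pi|\mathbb E\Phi|^2$ and $\mathbb E\langle\Phi(u_1),\Phi(u_2)\rangle^2\le\pi$. The variance formula for U-statistics gives
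$$\mathbb EU_\Phi=(m-1)|\mathbb E\Phi|^2,\qquad\operatorname{Var}U_\Phi\le\pi\,(4\,\mathbb EU_\Phi+2).\tag{7}$$

Take $\gamma=\eta/100$, $a=A/\sqrt n$ and $1/h=\lfloor\gamma(c_*/a)^{1/s}\rfloor$, where $A$ is a large constant. By (4), the hard pairs lie in $\mathcal C(Cw_n)$. Also $k\to\infty$. Put $\Psi=(\psi_j)_{j\le k}$, and let $\pi_0$ be a small constant. The test $\mathcal J'$ rejects when all three of the following hold:

1. No cube contains more than $\pi_0n/2$ points of the first set.
2. The first set has $U_\Psi\le\gamma$.
3. The two sets pooled together have $U_\Psi>8\gamma$.

We check its level under an arbitrary null, using Chebyshev's inequality. Let $\mu=(n-1)|\mathbb E\Psi|^2$.

- If $\pi>\pi_0$, condition 1 has probability at most $4/(n\pi_0)$.
- If $\pi\le\pi_0$ and $\mu\ge2\gamma$, condition 2 has probability $O(\pi_0/\gamma^2)$ by (7).
- If $\pi\le\pi_0$ and $\mu<2\gamma$, the pooled statistic has mean below $6\gamma$. Condition 3 then has probability $O(\pi_0/\gamma^2)$.

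So $\mathcal J'$ has level $\alpha/2$ for small $\pi_0$ and large $n$. Our test rejects if either $\mathcal J'$ rejects or $\mathcal J_{f_\sigma}$, run at level $\alpha/2$, rejects.

Under $\mathbb P_\sigma$, we have $\pi=1/k$ and $|\mathbb E\Psi|^2\le a^2/k$. By (7), condition 2 holds with probability tending to one. So does condition 1, because the sum of the squared counts has mean at most $n+n^2/k$.

Now take $\Phi_j=\operatorname{artanh}(a\psi_j)/\operatorname{artanh}(a)$. It has Lebesgue integral zero by oddness, so $|\mathbb E\Phi|^2\le a^2/k$. Apply (7) to the attacker's $M$ points and use $|\tanh x|\le|x|$. With probability tending to one,
$$|\hat\sigma|^2\le(1+\gamma)a^2M\le(1+\gamma)(2-\eta)a^2n.$$

Let $Z=\sum_i(\Psi(x_i)+\Psi(\tilde y_i))$, which is a function of $\mathcal V$. In the rest of this part, $C$ does not depend on $A$. By Chebyshev's inequality, with probability at least $1-\beta/2$,
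$$\sum_if_\sigma(x_i)\ge(1-\gamma)na-C\sqrt n\qquad\text{and}\qquad\langle\sigma,Z\rangle\le(|\hat\sigma|+C)\,|Z|.$$

Suppose that all these events hold and neither test rejects. Acceptance by $\mathcal J_{f_\sigma}$ gives $\langle\sigma,Z\rangle\ge2(1-\gamma)na-C\sqrt n$. Acceptance by $\mathcal J'$ gives $|Z|^2\le2n(1+8\gamma)$. Combining these bounds and dividing by $2na$ yields
$$1-\gamma\le\sqrt{(1-\eta/2)(1+\gamma)(1+8\gamma)}+C/A\le1-10\gamma+C/A.$$
This is false for large $A$. So the test rejects with probability at least $1-\beta$, whatever the budget.

**Part (c).** The upper bound follows from Theorem 2, since $w\ge Cw_n$. For the lower bounds, let $\gamma=1/2$ and let $A$ be a large constant.

First take $a=A/\sqrt n$ and $1/h=\lfloor\gamma(c_*/a)^{1/s}\rfloor$. Then $h\asymp h_n$ and $4ah\le Cw_n\le w$. Proposition 1 with $b=1$ gives $\epsilon^*\ge c\rho(M,h)$. Since $M\le2N$, this is at least a constant multiple of $\rho(N,h_n)$.

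Next take $1/h=\lceil w^{-1/(s+1)}\rceil$ and $a=c_*(h/2)^s$. Then $cw\le4ah\le w$, and $a\ge A/\sqrt n$ because $w\ge Cw_n$. The witness $f_\sigma$ is $(C/h)$-Lipschitz. So, with probability at least $1-\beta$, the attacked statistic is at least
$$a/2-C/\sqrt n-C\epsilon/h.$$
This exceeds the threshold when $\epsilon\le cah$. Hence $\epsilon^*\ge cw$.

**Part (d).** By part (c), it suffices to prove $\epsilon^*\ge c(\log n/N)^{1/d}$. For a small constant $\zeta\in(0,1/4]$, take
$$\gamma=n^{-\zeta},\qquad a=n^{-1/2}/\gamma,\qquad1/h=\lfloor\gamma(c_*/a)^{1/s}\rfloor.$$
Then $h\asymp h_n\gamma^{-1-1/s}$. For small $\zeta$, the hypotheses give $4ah\le w$ and $\lambda\le\gamma$.

Put $u=\frac14\log(1/\gamma)$, and define $\epsilon$ by $M(4\epsilon)^d=u$. Then $\epsilon\asymp(\log n/N)^{1/d}$, and $h\le\epsilon$ for large $n$. Consider any attack with budget $\epsilon$. The $O_P$ terms below are uniform over such attacks and over $N$.

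Call a point *isolated* if none of the attacker's $M$ points from $\mathbb P_\sigma$ is within $2\epsilon$ of it. Let $I$ be the volume of the isolated set. Given $\sigma$,
$$\mathbb EI\ge\Big(1-\frac{3u}{2M}\Big)^M\ge e^{-2u}=\sqrt\gamma.$$
Changing one of the $M$ points changes $I$ by at most $u/M$. So $\operatorname{Var}I\le u^2/M$ by the Efron–Stein inequality. The $y_i$ are uniform and independent of these points. Hence the fraction of isolated $y_i$ is at least $\sqrt\gamma-O_P(u/\sqrt n)$.

Let $Z_i$ be the sum of $\binom{m_j}2$ over the cubes contained in the ball of radius $2\epsilon$ around $y_i$. Then
$$\mathbb EZ_i\le(4\epsilon/h)^d\lambda^2=u\lambda\le u\gamma.$$
The cube containing $\tilde y_i$ is one of these cubes. By (5) and the inequality $m\le1+\binom m2$,
$$\mathbb E[f_\sigma(\tilde y_i)\mid\mathcal V]\le a\big(1-\mathbf 1\{y_i\text{ is isolated}\}+Z_i\big).$$

The conditional variance of $n^{-1}\sum_if_\sigma(\tilde y_i)$ is at most $n^{-2}\#\{(i,i'):\|y_i-y_{i'}\|\le3\epsilon\}$, which has mean at most $Cu/n$. Therefore
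$$\frac1n\sum_if_\sigma(\tilde y_i)\le a(1-\sqrt\gamma)+O_P\big(au\gamma+u/\sqrt n\big).$$

On the other hand, $n^{-1}\sum_if_\sigma(x_i)\ge a(1-\gamma)-O_P(n^{-1/2})$. Since $a\gamma=n^{-1/2}$, the attacked statistic is at least $n^{-1/2}\big(n^{\zeta/2}-O_P(\log n)\big)$. So $\mathcal J_{f_\sigma}$ rejects with probability tending to one. ∎

### B.5 Proof of Theorem 3

Use the hard family with $\gamma=1/2$, $1/h=\lfloor1/(A\bar h)\rfloor$ and $a=c_*(h/2)^s$, where $A$ is a large constant. By (4), it lies in $\mathcal C(C\bar h^{s+1})$.

The learner draws $n'\sim\mathrm{Poisson}(n_{\rm tr}/2)$ and uses its first $\min\{n',n_{\rm tr}\}$ training points from $\mathbb P$. It splits each $B_j$ in half along the first coordinate. It sets $g_j=1$ if the lower half has more points and $g_j=-1$ if the upper half has more, breaking ties with a fair coin. The witness is $f_g$.

**Part (a).** The event $n'>n_{\rm tr}$ has probability tending to zero. So we may analyze the rule that uses all $n'$ points, and apply Proposition 1 with $\beta/2$ in place of $\beta$.

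Given $\sigma$, the counts in the half-cubes are independent Poisson variables. By symmetry, the signs $\xi_j=g_j\sigma_j$ are therefore independent, identically distributed, and independent of $(\sigma,\mathcal V)$.

Each $\xi_j$ is the majority of a Poisson number of votes. The mean number of votes is $\lambda'=n_{\rm tr}h^d/2\ge1$, and each vote is a sign with mean $x=a\int|\psi|\ge a/2$. With $2l+1$ or $2l+2$ votes, the majority has mean
$$(2l+1)\binom{2l}l4^{-l}\int_0^x(1-v^2)^l\,dv\ge c\min\{1,x\sqrt{l+1}\}.$$
There are at least $\lambda'/2$ votes with probability at least $c$. Hence
$$b=\mathbb E\xi_j\ge c\min\{1,\ a\sqrt{n_{\rm tr}h^d}\}.$$
It follows that
$$na^2b^2\ge c\min\{nh^{2s},\ n\,n_{\rm tr}h^{4s+d}\},\qquad kb^2\ge c\min\{k,\ n_{\rm tr}h^{2s}\},$$
where $c$ does not depend on $A$. By the definition of $\bar h$ and the assumption $n_{\rm tr}\ge n$, both quantities are large when $A$ and $n$ are large. Since $h\asymp\bar h$, Proposition 1 gives the claim.

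**Part (b).** The attacker moves each $y_i$ to a maximizer of $f$ within distance $4ah$. By (4), we can couple the $y_i$ with independent points $x_i'\sim\mathbb P_\sigma$ so that $\|x_i'-y_i\|\le4ah$. Then $f(\tilde y_i)\ge f(x_i')$ for all $i$. The attacked statistic is thus at most its value on the null pair $(S_{\mathbb P},(x_i'))$, so the power is at most $\alpha$. ∎

## C Related Works

**Attacks on two-sample tests.** The threat model, the goal of a TST-agnostic attack and the use of surrogate data come from Xu et al. (2022). We do not use their Proposition 1 or Theorem 2, which cannot hold as stated. Their theorem would make the power tend to one at every fixed budget, whereas the coupling attack holds it at $\alpha$ or below once $\epsilon\ge W_\infty(\mathbb P,\mathbb Q)$. The proof of their proposition bounds the fluctuation of the change in the test statistic but omits its mean.

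**Robust hypothesis tests.** Acharya et al. (2021), Canonne et al. (2023) and Schrab & Kim (2025) find optimal tests when some observations are replaced arbitrarily. Bhagoji et al. (2019) and Pydi & Jog (2020) express optimal adversarial risk through transport. These works allow the attacker to know the distributions.

The closest problem to ours is that of Barni & Tondi (2016). For finite alphabets and error exponents, they show that the critical distortion is a transport distance, and that it is unchanged when the sources are known only through training sequences. Theorem 1 gives finite-sample rates in a non-parametric class, where the cost of not knowing the sources can dominate.

**Statistical optimal transport.** Niles-Weed & Berthet (2022) and Manole et al. (2021) estimate smooth densities and transport maps. Their losses do not require the transported sample to pass a test. The scale $(\log N/N)^{1/d}$ is familiar from minimax matching (Shor & Yukich, 1991; García Trillos & Slepčev, 2015), and Step 5 of Appendix B.2 adapts the multiscale argument of that literature. Theorem 1(d) shows that, in its range, no attack improves on this scale, even one that synthesizes new points.

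**Sufficiency and sample amplification.** Axelrod et al. (2020, 2022) enlarge a sample while preserving its law in total variation, with no constraint on displacement. Resampling given a sufficient statistic is one of their methods. Theorem 1(b) is close in spirit to their impossibility results, although our verifier must be valid under every null.

Removing points successively from a sufficient statistic goes back to O'Reilly & Quesenberry (1973). Coordinatewise coupling is due to Marton (1986), and our use of superadditivity follows Csiszár (1984). Algorithm 1 combines these ideas. Its analysis adds control of the largest displacement and of misspecification when $N\gg n$.

**Hard instances.** Random signed bumps are due to Ingster (1987). Witnesses learned by comparing cell counts, and the resulting product of the two sample sizes, appear in Gerber et al. (2023). We use these instances to bound the attacker rather than the test, through the posterior estimate (5).
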